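# Regret Lower Bound and Optimal Algorithm in Structured Bandit Problem with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth parametric bandit problems with Gaussian noise in which the optimal action may vary continuously with the unknown parameter. The asymptotic theory of Graves and Lai does not cover this case, and their constant is in general unattainable. We determine the correct coefficient of $\log T$. It is the sum of a Cramér–Rao cost for tracking the optimal action and the value of a Graves–Lai program whose constraints are relaxed by the information that tracking errors produce. The lower bound holds for every consistent policy at almost every parameter. An algorithm attains the same constant at every parameter, under a uniform version of a condition that is necessary for logarithmic regret.

## 1 Introduction

In a structured bandit problem, a learner repeatedly chooses an action and sees a noisy response whose mean is a known function of the action and of an unknown parameter. Its loss relative to always playing the best action is called the regret. A central goal is to find the smallest constant $c(\theta)$ such that regret $c(\theta)\log T$ is achievable at the parameter $\theta$.

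With finitely many actions, this constant is the price of refuting the parameters that look the same as $\theta$ at the optimal action but recommend a different one. Prices, doses and control inputs, however, are continuous, and the best choice moves whenever the parameter does. The learner must then refute distant alternatives while tracking an optimum that it never identifies exactly. This paper determines the optimal constant in that situation.

**Related work:** The lower bound of Lai and Robbins (1985) was extended to structured models by Agrawal et al. (1989) and Graves and Lai (1997). As Lattimore and Munos (2014) point out, the matching upper bound of Graves and Lai requires the optimal control to be constant near the true parameter.

Later asymptotically optimal algorithms keep this restriction. Those of Lattimore and Szepesvári (2017), Combes et al. (2017), Degenne et al. (2020) and Dong and Ma (2023) are for finite action sets. The theory of Wagenmaker and Foster (2023) works with a positive minimum gap.

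A separate literature treats moving optima. Lai and Robbins (1979) found the logarithmic cost of adaptive root finding by the method of Robbins and Monro (1951). Broder and Rusmevichientong (2012) proved regret of order $\log T$ for pricing models in which every price separates all parameters. Neither setting has a distant alternative that agrees with the truth at the optimal action. Without such separation, acting on the current estimate can lead to incomplete learning (Keskin and Zeevi, 2018).

To our knowledge, the optimal constant has been unknown whenever both difficulties are present. The two costs do not simply add. Tracking errors are of size $t^{-1/2}$, so they generate information of order $\log T$ against distant alternatives, and one has to determine how much of it can be used.

Our proofs use several known techniques. The almost-everywhere argument is that of Rissanen (1984); see also Barron and Hengartner (1998). Honda and Takemura (2010) and Komiyama et al. (2015) disregard an alternative while the evidence against it exceeds $\log t$, and the latter fix the cheapest refuting actions after a short initial phase. Verification with a fallback appears in Lattimore and Szepesvári (2017) and Dong and Ma (2023). For mixtures of likelihood ratios, see Robbins (1970).

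**Contribution:** We obtain three results.

- **The regret lower bound:** We derive an explicit constant $c^*(\theta)$ below which no consistent policy can go, except on a null set. It depends on the order of contact between each alternative and the curve of optimal responses, a quantity with no finite-armed counterpart.
- **An optimal algorithm:** Tracking with Evidence Monitoring (TEM) has regret at most $(c^*(\theta)+o(1))\log T$ at every parameter. Neither $c^*$ nor the optimal exploration is assumed to be continuous.
- **Comparison with the Graves–Lai constant:** We compute $c^*$ for bandits with quadratic rewards. It can equal the Graves–Lai constant, equal the tracking cost, or lie strictly between their maximum and their sum.

## 2 Problem Setup

Let $A\subset\mathbb R^p$ be a compact action set, $\Theta\subset\mathbb R^d$ a compact parameter set, and $U\supset\Theta$ an open set. In round $t$ the learner chooses $a_t\in A$ and observes
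$$Y_t=m(\theta,a_t)+\xi_t,$$
where the $\xi_t$ are independent standard normal variables. For a known gap function $\Delta\ge0$, the regret is
$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta(\theta,a_t).$$
The bandit problem is the case $\Delta(\theta,a)=\max_{a'\in A}m(\theta,a')-m(\theta,a)$, but we do not need the observation to be the reward. A policy may depend on $T$. It is *consistent* if $R_T(\theta)=o(T^\epsilon)$ for all $\epsilon>0$ and $\theta\in\Theta$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the model, and $C_\theta$ may also depend on $\theta$. The following is assumed throughout.

**Assumption 1.**

(i) The function $m:U\times\mathbb R^p\to\mathbb R$ is $C^\infty$. There are probe actions $a^{(1)},\dots,a^{(k)}\in A$ such that, for all $\theta,\lambda\in\Theta$,
$$\sum_i\big(m(\theta,a^{(i)})-m(\lambda,a^{(i)})\big)^2\ge c|\theta-\lambda|^2 .$$

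(ii) The function $\Delta$ is Lipschitz on $\Theta\times A$. There is a $C^\infty$ map $a^*:U\to A$ such that, for $\theta\in\Theta$, the only zero of $\Delta(\theta,\cdot)$ is $a^*(\theta)$. With $x=a-a^*(\theta)$, we have $\Delta(\theta,a)\le C|x|^2$ and
$$\Delta(\theta,a)=\tfrac12x^\top H(\theta)x+o(|x|^2)$$
for a positive definite matrix $H(\theta)$.

(iii) Near each $a^*(\theta)$, the set $A$ is a $C^1$ submanifold without boundary, of any dimension from $0$ to $p$.

Part (iii) allows finite sets, spheres, and optima in the interior of $A$.

### 2.1 Regret lower bound with continuous actions

Let $J(\theta)$ be the Jacobian of $a^*$, and define
$$M(\theta)=(\nabla_\theta m)(\theta,a^*(\theta)),\qquad L(\theta)=\frac{J(\theta)M(\theta)}{|M(\theta)|^2},$$
with $L=0$ when $M=0$. The identity $J=LM^\top$ says that, to first order, the optimal action moves only when the response at that action changes. The vector $L$ converts an error in the response into an error in the action. The *tracking cost* is
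$$c_0(\theta)=\tfrac12L(\theta)^\top H(\theta)L(\theta).$$

Next, put
$$D(\theta,\lambda,a)=\tfrac12\big(m(\theta,a)-m(\lambda,a)\big)^2,\qquad F_\lambda(\theta)=m(\lambda,a^*(\theta))-m(\theta,a^*(\theta)).$$
The *confusing* parameters of $\theta$ are
$$\Lambda(\theta)=\{\lambda\in\Theta:\ F_\lambda(\theta)=0,\ a^*(\lambda)\ne a^*(\theta)\}.$$
Let
$$\gamma(\theta,\lambda)=\nabla_am(\lambda,a^*(\theta))-\nabla_am(\theta,a^*(\theta)),\qquad \beta(\theta,\lambda)=\gamma(\theta,\lambda)\cdot L(\theta).$$
For $\lambda\in\Lambda(\theta)$, the *order of contact* $n(\theta,\lambda)\in\{1,2,\dots,\infty\}$ is the supremum of the integers $n$ such that $F_\lambda(\theta')=O(|\theta'-\theta|^n)$ as $\theta'\to\theta$ in $U$. We set $1/\infty=0$. If $J=LM^\top$ at $\theta$, then
$$\nabla F_\lambda(\theta)=(\beta(\theta,\lambda)-1)\,M(\theta).\tag{1}$$

These quantities are easy to picture in a bandit problem with $d=p=1$. The peaks of the reward curves form a ridge in the plane, and the reward curve of a confusing $\lambda$ passes through the peak of $\theta$. Then $\beta$ is the slope of that curve divided by the slope of the ridge, and $n\ge2$ means that the two are tangent.

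The first lemma gives two constraints on the actions of a consistent policy.

**Lemma 1** (Lower bounds on tracking error and on information). *Fix a consistent policy. For Lebesgue-almost every $\theta\in\Theta$, the following hold along every increasing sequence of horizons $T\in\{2,4,8,\dots\}$ on which $R_T(\theta)=O(\log T)$. Write $x_t=a_t-a^*(\theta)$.*

*(i) $J=LM^\top$ at $\theta$, and for all $r>0$ and $u\in\mathbb R^p$,*
$$\liminf\frac1{\log T}\,\mathbb E_\theta\sum_{t\le T}(u\cdot x_t)^2\,\mathbf 1\{|x_t|\le r\}\ \ge\ (u\cdot L)^2 .$$

*(ii) For every $\lambda\in\Lambda(\theta)$, with $\beta=\beta(\theta,\lambda)$ and $n=n(\theta,\lambda)$,*
$$\liminf\frac1{\log T}\,\mathbb E_\theta\sum_{t\le T}D(\theta,\lambda,a_t)\ \ge\ 1+\frac{\beta^2}2\Big(1-\frac1n\Big).$$

By (i), unavoidable errors cost $c_0\log T$ and supply information $(\beta^2/2)\log T$ against $\lambda$. The classical right-hand side in (ii) is $1$. The extra term arises because a tangent alternative can imitate polynomially many distinguishable parameters, and it must be unlikely to pass for any of them.

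The usable part of the free information is therefore $\beta^2/(2n)$. Define
$$c_1(\theta)=\inf\left\{\int\Delta(\theta,a)\,d\eta(a)\ :\ \int D(\theta,\lambda,a)\,d\eta(a)\ge1-\frac{\beta(\theta,\lambda)^2}{2n(\theta,\lambda)}\ \ \forall\lambda\in\Lambda(\theta)\right\},\tag{2}$$
where $\eta$ ranges over finite measures on $A$. Finally, let
$$c^*(\theta)=\begin{cases}c_0(\theta)+c_1(\theta)&\text{if }J=LM^\top\text{ at }\theta,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 2** (The regret lower bound). *For every consistent policy and Lebesgue-almost every $\theta\in\Theta$,*
$$\liminf_{j\to\infty}\frac{R_{2^j}(\theta)}{\log 2^j}\ \ge\ c^*(\theta).$$

In particular, $\limsup_TR_T(\theta)/\log T\ge c^*(\theta)$. If the policy does not depend on $T$, monotonicity of the regret gives the bound for the limit inferior over all $T$. The null set is the usual allowance for superefficiency. Lemma 1 and Theorem 2 are proved in Appendix A.

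The Graves–Lai constant $c_{\rm GL}(\theta)$ is the value of (2) with every right-hand side replaced by $1$. Where $a^*$ is locally constant, $L=0$ and $c^*=c_{\rm GL}$.

## 3 TEM Algorithm

The upper bound uses a uniform version of the condition $J=LM^\top$.

**Assumption 2.** Every point of $\Theta$ has a neighborhood in $U$ on which either (a) $a^*$ is constant, or (b) $M\neq0$ and $J=LM^\top$.

Given Assumption 1, this holds for every finite action set and for every one-parameter model with $M\ne0$ on $\Theta$.

It is also close to necessary. Suppose some policy has regret $O(\log T)$ at each parameter. Theorem 2 gives $J=LM^\top$ almost everywhere. By continuity, (a) or (b) then holds around every interior point of $\Theta$ outside the boundary of $\{M=0\}$, and that boundary is nowhere dense.

### 3.1 Pilot estimate and tracking recursion

The routine Pilot$(N)$ plays each probe $N$ times. It returns the least-squares estimate $\tilde\theta$ over a finite $(1/T)$-net of $\Theta$. By Assumption 1(i), $|\tilde\theta-\theta|$ is at most $C/T$ plus a constant times the largest error of the $k$ empirical means. Hence
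$$\mathbb P_\theta(|\tilde\theta-\theta|>\rho)\le2k\,e^{-cN\rho^2}\qquad(\rho\ge C/T).\tag{3}$$

By compactness there is a fixed radius such that, on the ball of that radius around any $\tilde\theta\in\Theta$, either (a) holds, or (b) holds with $|M|\ge c$. We define a curve of actions $\alpha(z)$ and responses $\mu(z)$. If (a) holds, let
$$\alpha(z)=a^*(\tilde\theta),\qquad\mu(z)=m(\tilde\theta,a^*(\tilde\theta))+z.$$
Otherwise, let
$$\vartheta(z)=\tilde\theta+z\frac{M(\tilde\theta)}{|M(\tilde\theta)|^2},\qquad\alpha(z)=a^*(\vartheta(z)),\qquad\mu(z)=m(\vartheta(z),\alpha(z)).$$
In both cases put $h_\lambda(z)=m(\lambda,\alpha(z))-\mu(z)$.

The next lemma, proved in Appendix B, shows that this curve passes exactly through the true optimum even though $\tilde\theta$ is inexact.

**Lemma 3.** *Under Assumption 2 there are $\kappa\ge1$ and $\rho_0\in(0,1)$ such that the following hold for all $\rho\le\rho_0$ and $\tilde\theta\in\Theta$, with $W=[-2\kappa\rho,2\kappa\rho]$.*

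*(i) For $z\in W$ and $\lambda\in\Theta$,*
$$|\alpha'(z)-L(\tilde\theta)|\le C\rho,\qquad|h_\lambda'(z)-\beta(\tilde\theta,\lambda)+1|\le C\rho .$$

*(ii) If $\theta\in U$ and $|\theta-\tilde\theta|\le\rho$, there is $z^*$ with $|z^*|\le\kappa\rho$, $\alpha(z^*)=a^*(\theta)$ and $\mu(z^*)=m(\theta,a^*(\theta))$. Thus $h_\lambda(z^*)=F_\lambda(\theta)$. If moreover $\theta\in\Theta$, then $h_\theta(z^*)=0$ and $|h_\theta'+1|\le C\rho\le1/4$ on $W$.*

*(iii) Each $\theta\in\Theta$ has an $\epsilon_\theta>0$ such that, for $\lambda\in\Theta$,*
$$|a^*(\lambda)-a^*(\theta)|\le\epsilon_\theta\ \Longrightarrow\ |a^*(\lambda)-a^*(\theta)|\le C_\theta|F_\lambda(\theta)|.$$

We locate $z^*$ by a Robbins–Monro recursion. Counting time from its start, and writing $\Pi_W$ for projection onto $W$, it is
$$z_1=0,\qquad a_t=\alpha(z_t),\qquad z_{t+1}=\Pi_W\Big(z_t+\frac{Y_t-\mu(z_t)}t\Big).\tag{4}$$

### 3.2 Evidence and the main routine

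Write $\tilde\beta_\lambda=\beta(\tilde\theta,\lambda)$. If $z^*$ were equal to $w$, the mean of $Y_s-m(\lambda,a_s)$ would be close to
$$\delta_s=-h_\lambda(w)-\tilde\beta_\lambda(z_s-w).$$
The corresponding log-likelihood ratio against $\lambda$ is
$$S_t(\lambda,w)=\sum_{s<t}\Big[\delta_s\big(Y_s-m(\lambda,a_s)\big)-\tfrac12\delta_s^2\Big].$$
Averaging $e^{S_t}$ uniformly over $w$ would lose $\frac12\log t$ and spoil the constant. We instead put the weight where $\lambda$ is hard to refute. Let $S^0(\lambda)$ be the log-likelihood ratio of $\tilde\theta$ to $\lambda$ on the data of Step 2 below, and define
$$Z_t(\lambda)=\int_We^{-th_\lambda(w)^2/8}\,dw,\qquad
\mathcal E_t(\lambda)=\frac{e^{S^0(\lambda)}}{Z_t(\lambda)}\int_We^{S_t(\lambda,w)-th_\lambda(w)^2/8}\,dw .$$
The evidence that tracking will fail to supply is predicted by
$$q(\lambda)=\max_{1\le t\le T}\Big\{\frac{3-\tilde\beta_\lambda^2}2\log t+\log Z_t(\lambda)\Big\}.$$
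TEM collects this amount in advance for each $\lambda$ in
$$\tilde\Lambda=\big\{\lambda\in\Theta:\ |F_\lambda(\tilde\theta)|\le\rho^{1/2},\ |a^*(\lambda)-a^*(\tilde\theta)|\ge\rho^{1/4}\big\}.$$

**Algorithm 1: Tracking with Evidence Monitoring (TEM).** Set $\ell=\log T$ and $\rho=\ell^{-1/8}$. Stop as soon as $T$ rounds have been played. If $\rho>\rho_0$, start at Step 4.

1. **Initial phase.** Obtain $\tilde\theta$ from Pilot$(\lceil\sqrt\ell\,\rceil)$.
2. **Exploration.** Among measures $\eta$ supported on at most $\log\ell$ actions and of mass at most $\log\ell$, minimize $\int\Delta(\tilde\theta,a)\,d\eta$ subject to
$$\ell\int D(\tilde\theta,\lambda,a)\,d\eta\ \ge\ q(\lambda)+\frac{\ell}{\log\ell}\qquad\forall\lambda\in\tilde\Lambda.\tag{5}$$
Take $\eta=0$ if this is infeasible. Play each atom $a$ of $\eta$ exactly $\lceil\ell\,\eta(\{a\})\rceil$ times.
3. **Tracking.** Run (4). Before playing $a_t$, check that
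$$t\,\Delta(\lambda,a_t)\le\ell^3+\mathcal E_t(\lambda)\qquad\forall\lambda\in\Theta.\tag{6}$$
If the check fails, go to Step 4.
4. **Fallback.** Obtain a new $\tilde\theta$ from Pilot$(\lceil C\ell\rceil)$, where $C$ makes (3) at most $2k/T$ at radius $\rho_0$. Restart (4) with $\rho=\rho_0$ and run it to the end without checks.

**Theorem 4.** *Under Assumptions 1 and 2, for every $\theta\in\Theta$ the regret of TEM satisfies*
$$\limsup_{T\to\infty}\frac{R_T(\theta)}{\log T}\le c^*(\theta)<\infty .$$

The proof is in Section 5. Together with Theorem 2, it shows that $c^*$ is the optimal constant up to a null set.

## 4 Evaluation of the Constant

Consider the bandit problem on $A=[-5,5]$ with mean rewards
$$x+y-(a-x)^2,\qquad x\in[-2,2],\quad y\in\mathcal Y,$$
where $\mathcal Y$ is a finite set containing $0$. We take $\Theta\subset\mathbb R$ to consist of one interval for each $y$, parametrized by $x$. Two probes determine $(x,y)$. Moreover $a^*=x$, $M=J=L=1$ and $H=2$. Both assumptions hold, and $c_0=1$.

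Let $\theta=(x,0)$ with $|x|\le1$, and let $\lambda=(x+s,y)$. Then $F_\lambda(\theta)=y+s-s^2$ and $\beta=2s$. The confusing parameters correspond to the nonzero roots of this quadratic in $s$, and $n$ is the multiplicity of the root. For each of them, $D(\theta,\lambda,a)=\frac12\beta^2\Delta(\theta,a)$ at every action. Hence
$$c_{\rm GL}=\max_{\lambda\in\Lambda(\theta)}\frac2{\beta^2},\qquad c^*=1+\max_{\lambda\in\Lambda(\theta)}\Big(\frac2{\beta^2}-\frac1n\Big)_+ .$$

| $\mathcal Y$ | Pairs $(\beta,n)$ | $c_0$ | $c_{\rm GL}$ | $c^*$ |
|---|---|---|---|---|
| $\{0\}$ | $(2,1)$ | $1$ | $1/2$ | $1$ |
| $\{0,-3/16\}$ | $(2,1),\ (3/2,1),\ (1/2,1)$ | $1$ | $8$ | $8$ |
| $\{0,-1/4\}$ | $(2,1),\ (1,2)$ | $1$ | $2$ | $5/2$ |

In the first row, tracking errors alone refute the alternative. In the second, they replace exploration of the same cost, so the Graves–Lai constant is attained. In the third, an alternative is tangent to the ridge and only half of the free information can be used.

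## 5 Regret Analysis

The proof of Theorem 4 rests on three lemmas. In all of them the true parameter $\theta\in\Theta$ is fixed, and we condition on a pilot estimate with $|\tilde\theta-\theta|\le\rho$. The $o(1)$ terms are uniform over such estimates. Let $e_t=z_t-z^*$.

**Lemma 5.** *Run (4) for $T$ steps without interruption, with $\rho\le\rho_0$. Then*
$$\Big(\sum_{t\le T}\mathbb Ee_t^2\Big)^{1/2}\le(1+C\rho)\sqrt\ell+C\rho^{-3}.\tag{7}$$
*If $\rho=\ell^{-1/8}$, then with probability $1-o(1)$, for all $t\le T$,*
$$\begin{gathered}
te_t^2\le C\ell^2,\qquad
\Big|\sum_{s<t}e_s^2-\log t\Big|+\Big|\sum_{s<t}e_s\xi_s\Big|\le C\ell^{15/16},\\
\Big|\sum_{s<t}e_s\Big|+\Big|\sum_{s<t}\xi_s\Big|\le C\ell^{7/16}\sqrt t .
\end{gathered}\tag{8}$$

**Lemma 6.** *We have $c_1(\theta)<\infty$. For large $T$ the program in Step 2 is feasible, and the regret of Step 2 is at most $(c_1(\theta)+o(1))\ell$.*

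**Lemma 7.** *TEM enters Step 4 with probability $o(1)$.*

These lemmas are proved in Appendices C, D and E.

**Proof of Theorem 4:** Step 1 costs $O(\sqrt\ell)$.

Whenever Step 4 is entered, its conditional expected regret is $O(\ell)$. Indeed, its pilot costs $O(\ell)$ and fails with probability $O(1/T)$. If the pilot succeeds, then $\Delta(\theta,a_t)\le Ce_t^2$, and (7) applies with $\rho=\rho_0$.

Suppose first that the initial pilot satisfies $|\tilde\theta-\theta|\le\rho$. The map $L$ is smooth near $\Theta$, so Lemma 3 gives
$$a_t-a^*(\theta)=(L(\theta)+O(\rho))\,e_t .$$
Since $|e_t|\le3\kappa\rho$, it follows that $\Delta(\theta,a_t)\le(c_0(\theta)+o(1))e_t^2$ uniformly in $t$. By (7) and $\rho^{-3}=\ell^{3/8}$, Step 3 costs at most $(c_0(\theta)+o(1))\ell$. By Lemmas 6 and 7, Steps 2 and 4 together cost at most $(c_1(\theta)+o(1))\ell$.

Now condition on an arbitrary value of $\tilde\theta$, and define $\mathcal E_t$ on the uninterrupted run of (4). Each $\delta_s$ is determined before $Y_s$ is observed. Thus $\exp(S^0(\theta)+S_t(\theta,w))$ has mean one under $\theta$ for every $w$. The mixing weights depend on the data only through $\tilde\theta$, so $\mathcal E_t(\theta)$ also has mean one. By (6) with $\lambda=\theta$, the expected regret of Step 3 is at most
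$$\sum_{t\le T}\frac{\ell^3+1}t=O(\ell^4).$$
Steps 2 and 4 cost $O(\ell\log\ell)$. By (3), the event $|\tilde\theta-\theta|>\rho$ has probability at most $2ke^{-c\ell^{1/4}}$, so it contributes $o(1)$. Adding the contributions proves the theorem. ∎

## 6 Discussion

We have identified the optimal logarithmic regret for smooth parametric problems whose optimal action moves with the parameter. The formula reduces to the Graves–Lai constant when that action is locally constant. For root finding with $m=b(a-x)$, $\Delta=(a-x)^2$ and unknown $(x,b)$, $b\neq0$, it gives $1/b^2$, the constant of Lai and Robbins (1979).

Three limitations remain. First, our observations are scalar and Gaussian. With vector observations, an alternative can have different orders of contact in different directions, and we do not know the general formula.

Second, we exclude ties between optimal actions, and the upper bound excludes points where $M$ vanishes while $a^*$ is not locally constant. Where $J\ne LM^\top$, Theorem 2 shows that regret is superlogarithmic almost everywhere but does not give its rate.

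Third, TEM needs the horizon and checks a condition over all of $\Theta$. We make no claim about its computational cost or its performance at moderate horizons.

## Appendix A. Proofs on Regret Lower Bound

### A.1 Proof of Lemma 1

Here $T$ ranges over powers of two, and $\mathbb P_\theta$ is the law of the history at horizon $T$. Assumption 1(ii) and compactness give
$$|a-a^*(\theta)|^2\le C_\theta\,\Delta(\theta,a).\tag{9}$$
Fix a rational $\epsilon\in(0,1/10)$. For $\theta\in U$, let $\mathcal G_\theta$ be the event that more than $T/2$ actions lie within $T^{-1/2+\epsilon}$ of $a^*(\theta)$. For $\theta\in\Theta$, Markov's inequality and (9) give
$$\mathbb P_\theta(\mathcal G_\theta^c)\le C_\theta R_T(\theta)T^{-2\epsilon}\to0 .$$
By Fact 8, for any laws $\mathbb Q_T$,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_T)\ge(1-o(1))\log\frac1{\mathbb Q_T(\mathcal G_\theta)}-\log2 .\tag{10}$$
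Two majorities share a round, so
$$\mathcal G_\theta\cap\mathcal G_{\theta'}\ne\emptyset\ \Longrightarrow\ |a^*(\theta)-a^*(\theta')|\le2T^{-1/2+\epsilon}.\tag{11}$$
Within each step below, $C$ may depend on the objects fixed in that step.

**First step (part (i)):** Fix rational vectors $u\in\mathbb R^p$ and $v\in\mathbb R^d\setminus\{0\}$, and a compact interval $I$ with rational endpoints. For $\theta_0\perp v$, write $\theta_s=\theta_0+sv$ and $\varphi(s)=u\cdot a^*(\theta_s)$. Consider those $\theta_0$ for which $\theta_s\in U$ and $\varphi'(s)\ne0$ throughout $I$.

Let $\sigma(a)$ be the point of $I$ minimizing $|\varphi(\cdot)-u\cdot a|$. Let $\mathbb Q_T$ be the law of the history when action $a$ has mean response $m(\theta_{\sigma(a)},a)$. This law does not depend on $s$.

By (11), each history belongs to $\mathcal G_{\theta_s}$ only for a set of $s\in I$ of length at most $CT^{-1/2+\epsilon}$. Therefore
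$$\int_I\sum_TT^{1/2-2\epsilon}\,\mathbb Q_T(\mathcal G_{\theta_s})\,ds\le C\sum_TT^{-\epsilon}<\infty .$$
For almost every $s$, we thus have $\mathbb Q_T(\mathcal G_{\theta_s})\le T^{-1/2+2\epsilon}$ eventually. These probabilities are Borel in $(\theta_0,s)$, so by Fubini's theorem the exceptional parameters form a null set. Discard the union of these sets over the countably many choices of $u,v,I,\epsilon$. For every remaining $\theta=\theta_s\in\Theta$, (10) and Fact 8 give
$$\liminf\frac1{\log T}\,\mathbb E_\theta\sum_t\big(m(\theta_s,a_t)-m(\theta_{\sigma(a_t)},a_t)\big)^2\ge1 .\tag{12}$$

Now fix such a $\theta$ and a sequence on which $R_T(\theta)=O(\log T)$. Let $V_r(u)$ be the limit inferior in part (i). By (9) it is finite and continuous in $u$, and it is nondecreasing in $r$.

Take rational $u,v$ with $u\cdot Jv\neq0$. Then (12) applies to every sufficiently short rational interval $I$ around $s$. Let $0<r'\le r$. We have $|\sigma(a_t)-s|\le|u\cdot x_t|/\min_I|\varphi'|$. Hence a round with $|x_t|\le r'$ contributes at most
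$$\big(|M\cdot v|+C_v(r'+|I|)\big)^2\,\frac{(u\cdot x_t)^2}{\min_I|\varphi'|^2}$$
to (12), where $C_v$ does not depend on $I$ or $r'$. Any other round contributes at most $C_v|I|^2$, and by (9) the expected number of such rounds is $O(\log T/r'^2)$. Shrinking $I$ to $s$ and then letting $r'\to0$ yields
$$(u\cdot Jv)^2\le(M\cdot v)^2\,V_r(u).$$
This is trivial when $u\cdot Jv=0$, and it extends to all $u,v$ by continuity. It shows that $Jv=0$ whenever $M\cdot v=0$, that is, $J=LM^\top$. If $M\ne0$, taking $v=M$ gives $V_r(u)\ge(u\cdot L)^2$. If $M=0$, then $L=0$ and there is nothing more to prove.

**Second step (the classical constraint):** Let $\lambda\in\Lambda(\theta)$. Since $\Delta(\lambda,\cdot)$ is bounded away from zero near $a^*(\theta)$, we have $\mathbb P_\lambda(\mathcal G_\theta)\le CR_T(\lambda)/T$ for large $T$. By consistency and (10), the limit inferior in (ii) is at least $1$.

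This proves (ii) if $\beta=0$ or $n=1$. In the remaining case $L\ne0$, so $J\ne0$ and $M\ne0$. Since $n\ge2$, (1) forces $\beta=1$. It remains to prove the bound $\frac32-\frac1{2j}$ for every integer $2\le j\le n(\theta,\lambda)$.

**Last step (tangent alternatives):** Fix the following objects, for which there are countably many choices:

- integers $j\ge2$ and $T_0$, and the rational $\epsilon$;
- a closed rational cube $K\subset U$ on which some entry of $J$ does not vanish;
- a closed rational ball $B$ of diameter at most $\epsilon$ such that $a^*(B\cap\Theta)$ and $a^*(K)$ are disjoint.

Let $\Omega$ be the set of $\theta\in K\cap\Theta$ that have a *witness*. By this we mean a $\lambda\in B\cap\Lambda(\theta)$ with $n(\theta,\lambda)\ge j$ and $R_T(\lambda)\le T^\epsilon$ for all $T\ge T_0$.

For large $T$, divide $K$ into equal subcubes with side of order $T^{-1/(2j)}$. In each subcube that meets $\Omega$, choose one point of $\Omega$ and one witness $\lambda'$ for it. The derivatives of $F_{\lambda'}$ of order $j$ are bounded on $K$, uniformly in $\lambda'$. Taylor's theorem gives
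$$|F_{\lambda'}(\theta)|\le CT^{-1/2}\quad\text{throughout the subcube.}\tag{13}$$

By (11) and the choice of $K$, a given history lies in $\mathcal G_\theta$ for at most a fraction $CT^{-1/2+\epsilon+1/(2j)}$ of the subcube. It lies in none of these events unless more than half of its actions are close to $a^*(K)$. Under $\lambda'$ this has probability at most $CR_T(\lambda')/T\le CT^{\epsilon-1}$. Therefore the average of $\mathbb P_{\lambda'}(\mathcal G_\theta)$ over the subcube is at most $CT^{-3/2+1/(2j)+2\epsilon}$.

By Markov's inequality, the bound
$$\mathbb P_{\lambda'}(\mathcal G_\theta)\le T^{-3/2+1/(2j)+3\epsilon}$$
holds on the chosen subcubes outside a measurable set of total volume at most $CT^{-\epsilon}$. These volumes are summable over $T$. By the Borel–Cantelli lemma and (10), every $\theta\in\Omega$ outside a null set has a sequence $\lambda_T\in B\cap\Theta$ that satisfies (13) and
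$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\lambda_T})\ge\Big(\frac32-\frac1{2j}-3\epsilon-o(1)\Big)\log T.\tag{14}$$
This argument does not require $\Omega$ to be measurable. Discard the null sets for all choices.

Let $\theta$ be a remaining parameter with $J\ne0$, and let $\lambda\in\Lambda(\theta)$ have $n(\theta,\lambda)\ge j$. For every $\epsilon$, some choice of $K,B,T_0$ makes $\lambda$ a witness for $\theta$. Since $\nabla_am$ is Lipschitz in the parameter, (13) gives
$$|m(\lambda_T,a)-m(\lambda,a)|\le CT^{-1/2}+C'\epsilon\,|a-a^*(\theta)|,$$
where $C'$ depends only on the model. By Fact 8, Minkowski's inequality and (9),
$$\sqrt{\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\lambda_T})}\le\sqrt{\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\lambda)}+C+C_\theta\,\epsilon\sqrt{R_T(\theta)},$$
with $C_\theta$ independent of $\epsilon$. Divide by $\sqrt{\log T}$, use (14) and $R_T(\theta)=O(\log T)$, and let $\epsilon\to0$. This gives the required bound. ∎

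### A.2 Proof of Theorem 2

Let $\theta$ satisfy Lemma 1. We may assume that $R_T(\theta)/\log T$ converges to a finite limit inferior $\bar c$ along a sequence of powers of two. Write $x=a-a^*(\theta)$. Let $\nu_T$ be the sum of the laws of $a_1,\dots,a_T$, divided by $\log T$. By (9), $\int|x|^2d\nu_T$ is bounded.

Pass to a subsequence such that, for every $r\in\{1,\frac12,\frac13,\dots\}$,

- the matrix $\int_{|x|\le r}xx^\top d\nu_T$ converges to some $\Sigma^r$;
- the restriction of $\nu_T$ to $\{|x|>r\}$ converges weakly to a finite measure $\nu^r$.

As $r\to0$, the matrices $\Sigma^r$ decrease to a limit $\Sigma$. By Assumption 1(iii), the range of $\Sigma$ lies in the tangent space of $A$ at $a^*(\theta)$. Lemma 1(i) gives $J=LM^\top$ and $\Sigma\succeq LL^\top$.

Uniformly over $\lambda\in\Lambda(\theta)$, we have $D(\theta,\lambda,a)=\frac12(\gamma\cdot x)^2+O(|x|^3)$. Together with Lemma 1(ii) and the expansion of $\Delta$, this gives positive numbers $\epsilon_r\to0$ such that
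$$\tfrac12\operatorname{tr}(H\Sigma)+\int\Delta\,d\nu^r\le\bar c+\epsilon_r$$
and, for all $\lambda\in\Lambda(\theta)$,
$$\tfrac12\gamma^\top\Sigma\gamma+\int D\,d\nu^r\ge1+\frac{\beta^2}2-\frac{\beta^2}{2n}-\epsilon_r .$$

The matrix terms can be realized by measures. Let $\Gamma=\sum_iv_iv_i^\top$ with tangent vectors $v_i$. Choose $a_i(\tau)\in A$ with $(a_i(\tau)-a^*(\theta))/\tau\to v_i$, and put mass $\tau^{-2}$ on each $a_i(\tau)$. As $\tau\to0$, the integrals of $\Delta$ and $D$ tend to $\frac12\operatorname{tr}(H\Gamma)$ and $\frac12\gamma^\top\Gamma\gamma$, uniformly over $\Lambda(\theta)$.

Apply this to $\Gamma=\Sigma-LL^\top$ and to $\Gamma=\Sigma$, and add $\nu^r$ in each case. We obtain finite measures $\eta_1$ and $\eta_2$ with
$$\begin{aligned}
\int\Delta\,d\eta_1&\le\bar c-c_0+2\epsilon_r,&\qquad\int D\,d\eta_1&\ge1-\frac{\beta^2}{2n}-2\epsilon_r,\\
\int\Delta\,d\eta_2&\le\bar c+2\epsilon_r,&\int D\,d\eta_2&\ge1-2\epsilon_r .
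\end{aligned}$$
When $\epsilon_r\le1/4$, the measure $\eta_1+4\epsilon_r\eta_2$ is feasible in (2). Letting $r\to0$ gives $c_1\le\bar c-c_0$. ∎

## Appendix B. Proof of Lemma 3

**Part (i).** In both cases of the definition, differentiation gives $\alpha'(0)=L(\tilde\theta)$ and $h_\lambda'(0)=\beta(\tilde\theta,\lambda)-1$. The second derivatives are bounded uniformly on a fixed interval around zero.

**Part (ii).** In case (a), take $z^*=m(\theta,a^*(\tilde\theta))-m(\tilde\theta,a^*(\tilde\theta))$.

In case (b), let $a_0=a^*(\theta)$. Write $\theta=\vartheta(z_0)+y$ with $y\perp M(\tilde\theta)$, so that $|z_0|\le C\rho$ and $|y|\le\rho$. For $\tau\in[0,1]$, put
$$G(z,\tau)=m\big(\vartheta(z)+(1-\tau)y,\ a_0\big)-m(\theta,a_0).$$
Then $|G(0,\tau)|\le C\rho$ and $\partial_zG=1+O(\rho+|z|)$. Choose $\kappa$ large and then $\rho_0$ small. For each $\tau$ there is then a unique root $z(\tau)\in W$. It satisfies $|z(\tau)|\le\kappa\rho$, it is continuously differentiable in $\tau$, and $z(0)=z_0$.

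The path $\pi(\tau)=\vartheta(z(\tau))+(1-\tau)y$ starts at $\theta$ and satisfies $\nabla_\theta m(\pi,a_0)\cdot\pi'=0$. Since $J=LM^\top$ along the path,
$$\Big|\frac d{d\tau}a^*(\pi)\Big|=|L(\pi)|\,|M(\pi)\cdot\pi'|\le C\,|\pi'|\,|a^*(\pi)-a_0| .$$
Grönwall's inequality shows that $a^*(\pi(\tau))=a_0$ for all $\tau$. Hence $z^*=z(1)$ satisfies $\alpha(z^*)=a_0$ and $\mu(z^*)=m(\theta,a_0)$.

The bound on $h_\theta'$ follows from (i) and $|\beta(\tilde\theta,\theta)|\le C\rho$.

**Part (iii).** First let $\theta',\lambda\in\Theta$ with $|\lambda-\theta'|\le\rho_0$. Apply (ii) with center $\theta'$ and parameter $\lambda$. Then $|F_\lambda(\theta')|=|h_\lambda(0)|\ge\frac34|z^*|$, and so
$$|a^*(\lambda)-a^*(\theta')|=|\alpha(z^*)-\alpha(0)|\le C|F_\lambda(\theta')|.\tag{15}$$
If (iii) failed at $\theta$, there would be $\lambda_i\in\Theta$ with
$$i\,|F_{\lambda_i}(\theta)|<|a^*(\lambda_i)-a^*(\theta)|\le1/i .$$
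A subsequence converges to some $\theta'$ with $a^*(\theta')=a^*(\theta)$ and $F_{\theta'}(\theta)=0$. Then $F_{\lambda_i}(\theta')=F_{\lambda_i}(\theta)$, which contradicts (15) for large $i$. ∎

## Appendix C. Proof of Lemma 5

Let $X_t=\xi_1+\dots+\xi_t$, $\bar\xi_1=0$ and $\bar\xi_{t+1}=X_t/t$. We compare $e_t$ with $\bar\xi_t$ through $y_t=e_t-\bar\xi_t$.

By Lemma 3, $h_\theta(z_t)=-(1+\omega_t)e_t$ with $|\omega_t|\le C\rho\le1/4$. Before projection, the next value of $y$ is
$$\Big(1-\frac{1+\omega_t}t\Big)y_t-\frac{\omega_t\bar\xi_t}t .$$
Projection onto $W-z^*$ is nonexpansive. This interval contains $[-\kappa\rho,\kappa\rho]$, so the projection moves a point $x$ by at most $|x|\mathbf 1\{|x|>\kappa\rho\}\le\rho^{-3}x^4$. For $t\ge2$ we obtain
$$|y_{t+1}|\le\Big(1-\frac3{4t}\Big)|y_t|+\frac{C\rho|\bar\xi_t|}t+\rho^{-3}\bar\xi_{t+1}^{\,4}.$$
Also $|y_1|\le C$ and $|y_2|\le C+\rho^{-3}\bar\xi_2^{\,4}$. Since $\prod_{i=s}^{t-1}(1-\frac3{4i})\le(s/t)^{3/4}$, unrolling gives
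$$|y_t|\le Ct^{-3/4}\Big(1+\sum_{s=2}^t\big(\rho s^{-1/4}|\bar\xi_s|+\rho^{-3}s^{3/4}\bar\xi_s^{\,4}\big)\Big).\tag{16}$$

The variable $\bar\xi_s$ is centered normal with variance $1/(s-1)$. Minkowski's inequality in (16) gives
$$(\mathbb Ey_t^2)^{1/2}\le C(\rho t^{-1/2}+\rho^{-3}t^{-3/4}),$$
and hence
$$\sum_{t\le T}\mathbb Ey_t^2\le C(\rho^2\ell+\rho^{-6}).\tag{17}$$
Since $\sum_{t\le T}\mathbb E\bar\xi_t^{\,2}\le\ell+1$, this proves (7).

Now let $\rho=\ell^{-1/8}$, so that the bound in (17) is $C\ell^{3/4}$. With probability $1-o(1)$, the following hold for all $t\le T$:
$$|X_t|\le\ell^{1/8}\sqrt t,\qquad\sum_{s\le T}y_s^2\le\ell^{7/8},\qquad\Big|\sum_{s\le t}e_s\xi_s\Big|\le\ell^{7/8},\qquad\Big|\sum_{s\le t}\bar\xi_s^{\,2}-\log t\Big|\le\ell^{7/8}.$$
The first follows from the law of the iterated logarithm, the second from Markov's inequality, and the third from Doob's inequality and (7). For the fourth, telescoping $X_s^2/s$ gives
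$$\sum_{s\le t}\bar\xi_s^{\,2}=\sum_{s\le t}\frac{\xi_s^2}s+2\sum_{s\le t}\Big(1-\frac1s\Big)\bar\xi_s\xi_s+\sum_{s\le t}\frac{\bar\xi_s^{\,2}}s-\frac{X_t^2}t .$$
The first sum on the right is $\log t+O(1)$ plus a martingale of bounded variance. The second is a martingale of variance $O(\ell)$. The third is increasing with bounded mean, and $X_t^2/t\le\ell^{1/4}$. Doob's and Markov's inequalities give the fourth bound.

On this event $|\bar\xi_s|\le2\ell^{1/8}s^{-1/2}$, so (16) yields $|e_t|\le C\ell^{7/8}t^{-1/2}$. The remaining bounds in (8) follow from $e_s=\bar\xi_s+y_s$ and the Cauchy–Schwarz inequality. ∎

## Appendix D. Proof of Lemma 6

**First step (limit of the constraints):** Take any sequence with $T\to\infty$, $|\tilde\theta-\theta|\le\rho$, $\lambda_T\in\tilde\Lambda$ and $\lambda_T\to\lambda$. We claim that $\lambda\in\Lambda(\theta)$ and
$$\limsup\frac{q(\lambda_T)}\ell\le\Big(1-\frac{\beta^2}{2n}\Big)_+,\tag{18}$$
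where $\beta=\beta(\theta,\lambda)$ and $n=n(\theta,\lambda)$.

For large $T$, the definition of $\tilde\Lambda$ gives
$$|F_{\lambda_T}(\theta)|\le2\rho^{1/2},\qquad|a^*(\lambda_T)-a^*(\theta)|\ge\tfrac12\rho^{1/4}.$$
Lemma 3(iii) then forces $|a^*(\lambda_T)-a^*(\theta)|>\epsilon_\theta$. Thus $\lambda\in\Lambda(\theta)$. By continuity, $\tilde\beta_{\lambda_T}\to\beta$.

If some derivative $h_{\lambda_T}^{(j)}$ with $j\ge1$ is bounded away from zero on $W$, uniformly for large $T$, then Fact 9 gives $Z_t(\lambda_T)=O(t^{-1/(2j)})$ uniformly in $T$. Consequently,
$$\limsup\frac{q(\lambda_T)}\ell\le\Big(\frac{3-\beta^2}2-\frac1{2j}\Big)_+.\tag{19}$$
There are three cases.

- If $\beta\ne1$, Lemma 3(i) allows $j=1$, and (19) implies (18).
- If $\beta=1$ and $n=\infty$, then (18) follows from $Z_t\le|W|\le1$.
- If $\beta=1$ and $n<\infty$, then $J(\theta)\ne0$, so the curves centered at $\theta$ and at $\tilde\theta$ both fall under case (b). Let $h^\circ$ be the function $h_\lambda$ for the center $\theta$, so that $h^\circ(0)=0$. If its derivatives of orders $1,\dots,n$ all vanished at zero, Lemma 3(ii) would give $F_\lambda(\theta')=O(|\theta'-\theta|^{n+1})$, contrary to the definition of $n$. So some derivative of order $j\le n$ is nonzero. This derivative is jointly continuous in the center, the alternative and $z$. Hence (19) applies and implies (18).

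**Second step (a feasible measure):** By Lemma 3(iii), $\Lambda(\theta)$ is at positive distance from $\theta$. By Assumption 1(i), the counting measure on the probes therefore has $\int D$ bounded below by a positive constant on $\Lambda(\theta)$. In particular, $c_1(\theta)<\infty$.

Fix $\epsilon>0$. Take a nearly optimal measure in (2), add a small multiple of this counting measure, and move the mass to a sufficiently fine finite net of $A$. By uniform continuity, we obtain a finitely supported $\eta_\epsilon$ and an $\epsilon'>0$ such that
$$\int\Delta(\theta,a)\,d\eta_\epsilon\le c_1(\theta)+\epsilon,\qquad\int D(\theta,\lambda,a)\,d\eta_\epsilon\ge\Big(1-\frac{\beta^2}{2n}\Big)_++\epsilon'\quad\forall\lambda\in\Lambda(\theta).$$

For all large $T$, this measure satisfies (5) for every $\tilde\theta$ within $\rho$ of $\theta$. Otherwise, a convergent subsequence of violating parameters $\lambda_T$ would contradict (18). The limits on support and mass also hold eventually.

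The measure $\eta$ chosen by TEM therefore satisfies
$$\int\Delta(\theta,a)\,d\eta\le\int\Delta(\tilde\theta,a)\,d\eta_\epsilon+C\rho\log\ell\le c_1(\theta)+\epsilon+o(1).$$
Rounding adds at most $\log\ell$ rounds. Since $\epsilon$ is arbitrary, the lemma follows. ∎

## Appendix E. Proof of Lemma 7

Take $T$ large enough that (5) holds, as Lemma 6 permits.

**First step (evidence from exploration):** Let $\delta=m(\tilde\theta,a)-m(\lambda,a)$. A round of Step 2 at action $a$ with noise $\xi$ contributes
$$\tfrac12\delta^2+\delta\big(m(\theta,a)-m(\tilde\theta,a)\big)+\delta\xi$$
to $S^0(\lambda)$. There are at most $(\ell+1)\log\ell$ such rounds, so the middle terms total $O(\rho\ell\log\ell)$.

The coefficient $\delta$ is bounded and is the same in all rounds at a given atom. Thus, for all $\lambda$ at once, the last terms are bounded in total by $C$ times the sum over atoms of the absolute total noise at that atom. This sum has mean $O(\sqrt\ell\log^{3/2}\ell)$. With probability $1-o(1)$, we therefore have
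$$S^0(\lambda)\ge\ell\int D(\tilde\theta,\lambda,a)\,d\eta-\ell^{15/16}\qquad\forall\lambda\in\Theta.\tag{20}$$
From now on assume (8) and (20).

**Second step (evidence from tracking):** Fix $\lambda\in\Theta$ and $\ell^2<t\le T$. Put $f=F_\lambda(\theta)=h_\lambda(z^*)$ and $\Phi=\sqrt t\,|f|$. Let $|w-z^*|\le t^{-1/2}$, which implies $w\in W$. Then
$$\delta_s=-f_w-\tilde\beta_\lambda e_s,\qquad f_w=h_\lambda(w)+\tilde\beta_\lambda(z^*-w),\qquad|f_w-f|\le Ct^{-1/2}.$$
By Lemma 3,
$$m(\theta,a_s)-m(\lambda,a_s)=h_\theta(z_s)-h_\lambda(z_s)=-f-\tilde\beta_\lambda e_s+O(\rho|e_s|).$$
Hence $Y_s-m(\lambda,a_s)=\delta_s+\xi_s+r_s$, where $|r_s|\le C(\rho|e_s|+t^{-1/2})$. By (8), $\sum_{s<t}r_s^2\le C\ell^{3/4}$. Expanding $S_t=\sum_{s<t}(\frac12\delta_s^2+\delta_s\xi_s+\delta_sr_s)$ gives
$$S_t(\lambda,w)=\frac{t-1}2f_w^2+\frac{\tilde\beta_\lambda^2}2\sum_{s<t}e_s^2+f_w\sum_{s<t}\big(\tilde\beta_\lambda e_s-\xi_s-r_s\big)-\tilde\beta_\lambda\sum_{s<t}e_s(\xi_s+r_s).$$
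We bound the four terms using (8) and the Cauchy–Schwarz inequality.

- The first is at least $\Phi^2/2-C(\Phi+1)$.
- The second is at least $\frac12\tilde\beta_\lambda^2\log t-C\ell^{15/16}$.
- The third has absolute value at most $C(\Phi+1)\ell^{7/16}$.
- The fourth has absolute value at most $C\ell^{15/16}$.

Since $C\Phi\ell^{7/16}\le\Phi^2/6+C'\ell^{7/8}$, we obtain
$$S_t(\lambda,w)\ge\frac{\Phi^2}3+\frac{\tilde\beta_\lambda^2}2\log t-C\ell^{15/16}.$$
Moreover, $th_\lambda(w)^2/8\le\Phi^2/4+C$. Restrict the integral defining $\mathcal E_t$ to $|w-z^*|\le t^{-1/2}$ and use (20). This gives
$$\log\mathcal E_t(\lambda)\ge\ell\int D(\tilde\theta,\lambda,a)\,d\eta+\frac{\Phi^2}{12}+\frac{\tilde\beta_\lambda^2-1}2\log t-\log Z_t(\lambda)-C\ell^{15/16}.\tag{21}$$

**Last step (the check passes):** For $t\le\ell^2$, inequality (6) holds because $\Delta$ is bounded. For $t>\ell^2$ there are three cases.

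1. Suppose $\Phi^2\ge24\ell$. Since $Z_t\le1$, (21) gives $\log\mathcal E_t(\lambda)\ge\frac32\ell-o(\ell)$, which implies (6).

2. Suppose $\Phi^2<24\ell$ and $|a^*(\lambda)-a^*(\theta)|\le\epsilon_\theta$. By Lemma 3(iii) and (8),
$$t\,\Delta(\lambda,a_t)\le Ct\,|a_t-a^*(\lambda)|^2\le C_\theta(te_t^2+\Phi^2)\le C_\theta\ell^2\le\ell^3 .$$

3. Suppose $\Phi^2<24\ell$ and $|a^*(\lambda)-a^*(\theta)|>\epsilon_\theta$. Then $|f|\le\sqrt{24/\ell}$, so $\lambda\in\tilde\Lambda$ for large $T$. Substituting (5) and the definition of $q$ into (21) gives
$$\log\mathcal E_t(\lambda)\ge\log t+\frac\ell{\log\ell}-C\ell^{15/16},$$
which again implies (6).

The required size of $T$ does not depend on $\lambda$, $t$ or $\tilde\theta$. Thus, with probability $1-o(1)$, the check never fails. ∎

## Appendix F. Facts

**Fact 8** (Chain rule and data processing). *Let $\mathbb P$ and $\mathbb Q$ be the laws of the history of one policy under mean responses $f$ and $g$, with standard normal noise. Then*
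$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\,\mathbb E_{\mathbb P}\sum_t\big(f(a_t)-g(a_t)\big)^2 .$$
*For any two laws and any event $\mathcal G$,*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal G)\log\frac1{\mathbb Q(\mathcal G)}-\log2 .$$

**Fact 9** (Sublevel set estimate; see Carbery et al., 1999). *Let $j\ge1$, and let $h$ be smooth on an interval $W$ with $|h^{(j)}|\ge b>0$. For every $y>0$, the set $\{w\in W:|h(w)|\le y\}$ has length at most $C_j(y/b)^{1/j}$, where $C_j$ depends only on $j$. Integrating over level sets gives*
$$\int_We^{-th(w)^2/8}\,dw\le C_j'\,b^{-1/j}\,t^{-1/(2j)} .$$
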